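\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, parskip, amsthm, hyperref, fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Quenched genealogies of nearly neutral populations under rapid mutation: forgetting, recovery and recombination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a Wright--Fisher population of size $N$, neutral or under selection of order $1/N$, with an arbitrary mutation kernel that has a density and mixes in $o(N)$ generations.
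We study the law of the genealogy of a sample given the types of all individuals in all generations, and show that it is governed by one rate $\rho_N$.
It converges to the Kingman coalescent if and only if $\rho_N \to \infty$, and concentrates on the true genealogy if and only if $\rho_N \to 0$.
In between, two conditionally independent copies of the genealogy converge along subsequences to the two trees of an ancestral recombination graph, in which simultaneous recombinations are allowed.
For rapid Gaussian mutation on the $d$-dimensional torus, the transition occurs at step size $N^{-1/2} (\log N)^{1/4}$ when $d = 4$ and at $N^{-2/d}$ when $d \geq 5$, and is absent when $d \leq 3$.
For DNA sequences with a fixed mutation probability per site, it occurs at length $(\log N) / R^*$, where $R^*$ is the fixed point of Gallager's random coding exponent.
\end{abstract}

\section{Introduction}

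Koskela, Jenkins, Johansen and Span\`o \cite{KJJS24}, continuing \cite{KJJS20, BJJK21}, analyse the genealogy of a particle system by conditioning on the types of all particles in all generations.
Ancestral lineages then become coalescing random walks in a random environment.
They give conditions on this \emph{quenched} process which lead to the Kingman coalescent \cite{Kin82}, verify them under strong mixing, and expect them to hold for bounded fitnesses whenever mutation mixes faster than lineages coalesce.
In this article we study the whole of that rapid mutation regime, for multinomial resampling and weak selection.
We find a phase transition inside it.
On one side the quenched genealogy is a Kingman coalescent, and on the other the types determine the genealogy.
At the transition, uncertainty about parentage acts as recombination.

We label generations backwards, so that generation $0$ is the present and generation $k$ contains the parents of generation $k - 1$.
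Particle $i \in [N] := \{1, \ldots, N\}$ of generation $k$ has a type $X_k(i)$ in a Polish space $\mathcal{X}$.
Mutation is given by a Markov kernel $M$ with an invariant probability $\pi$ and a density $M(x, y)$ with respect to $\pi$.
Fitness is $g = \exp(s / N)$.
All of $\mathcal{X}$, $M$ and $s$ may depend on $N$, and we assume that $\sup_N \| s \|_\infty < \infty$.
The system is \emph{neutral} if $s = 0$.
Given generation $k$ and everything older, the particles of generation $k - 1$ choose parents $a_k(i)$ and types independently, with
\begin{equation*}
\bbP( a_k(i) = j, X_{k-1}(i) \in \rmd y \mid X_k ) = \frac{ g(X_k(j)) }{ \sum_{v} g(X_k(v)) } M(X_k(j), y) \pi(\rmd y).
\end{equation*}
The system is defined for all $k \geq 0$, but need not be stationary.
We say that mutation is \emph{rapid} if there are positive integers $t_N$ with
\begin{equation}\label{eq:rapid}
t_N = o(N) \qquad \text{and} \qquad \sup_x \| M^{t_N}(x, \cdot) - \pi \|_{\mathrm{TV}} \leq 1/4.
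\end{equation}

Given $\bfX := (X_k)_{k \geq 0}$, the indices $a_k(i)$ are independent and have the backward simulation weights \cite{GDW04, KJJS24}
\begin{equation}\label{eq:backward}
\bbP( a_k(i) = j \mid \bfX ) \propto g(X_k(j)) M(X_k(j), X_{k-1}(i)).
\end{equation}
Let $A_k(i)$ be the ancestor in generation $k$ of particle $i$ of generation $0$.
For a fixed sample size $n \geq 2$ we encode the genealogy by its pairwise coalescence times,
\begin{equation*}
T_{ij} := N^{-1} \inf\{ k : A_k(i) = A_k(j) \}, \qquad \calT^N := (T_{ij})_{1 \leq i < j \leq n} \in [0, \infty]^{\binom{n}{2}}.
\end{equation*}
Let $\hat a$ be a conditionally independent copy of $a$ given $\bfX$, with genealogy $\hat\calT^N$.
We call the genealogy
\begin{itemize}
\item \emph{forgotten} if, for every $n$, the law of $\calT^N$ given $\bfX$ converges weakly, in probability, to that of the Kingman $n$-coalescent;
\item \emph{recoverable} if, for every $n$, $\hat\calT^N - \calT^N \to 0$ in probability.
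\end{itemize}
In the first case, a complete census of types throughout history asymptotically reveals nothing about the tree.
In the second, one run of backward simulation reconstructs it.
Theorem \ref{thm:main} gives necessary and sufficient conditions for both, and describes the joint limits of $(\calT^N, \hat\calT^N)$ in all remaining cases.
Section \ref{sec:kernels} locates the transition for two standard mutation models.

Besides \cite{KJJS24}, three lines of work are close to ours.
Barlow and Perkins \cite{BP94} proved that super-Brownian motion determines its historical process in dimensions above four, and outlined why it does not in dimensions below four.
Their scaling corresponds to mutation and coalescence on the same timescale, rather than to \eqref{eq:rapid}, but the critical dimension in Proposition \ref{prop:torus} is the same as theirs.
Kunisky and Niles-Weed \cite{KN21} found thresholds for matching two snapshots of particles which move but do not reproduce.
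Finally, coalescents conditioned on a diploid pedigree are studied in \cite{ABFW25, NWF25}.
For populations with selfing, \cite{NWF25} finds three regimes analogous to ours, with an ancestral graph in the middle one.
There the graph comes from individuals having two parents.
Here every individual has one parent, and the graph comes from the conditioning alone.

Our results do not cover selection of order one, which \cite{KJJS24} allows under strong mixing, or resampling schemes other than multinomial.

\section{A convergence theorem for the quenched genealogy}\label{sec:theorem}

Assume \eqref{eq:rapid}, put $\tau := t_N / N$, and define
\begin{equation*}
m := \lceil \tau^{1/4} N \rceil, \qquad J := \lceil \tau^{-1/8} \rceil, \qquad b := 2 J m, \qquad h := b - m, \qquad \kappa := b / N.
\end{equation*}
Thus $t_N \ll m \ll h \sim b \ll N$.
Consider the stationary neutral system, which is obtained by running a stationary $M$-chain along the common ancestral line of the population.
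We say that particle $i$ of generation $0$ \emph{splits} if following $\hat a$ for $h$ generations, and then $a$ for $m$ more, leads to a particle other than $A_b(i)$.
The last $m$ generations serve to discount confusion between close relatives.
Let $F$ be the fraction of particles which split, and set
\begin{equation}\label{eq:rate}
\Lambda_N(\rmd x) := \kappa^{-1} x \, \bbP( F \in \rmd x ), \qquad \rho_N := \Lambda_N([0, 1]) = \kappa^{-1} \bbP( 1 \text{ splits} ).
\end{equation}

For a finite measure $\Lambda$ on $[0, 1]$, the \emph{$\Lambda$-recombination graph} is the following continuous-time Markov chain.
Its state consists of two partitions of $[n]$, whose blocks are distributed among lineages.
A lineage carries one block of one partition, or else one block of each, in which case it is called \emph{double}.
Initially there are $n$ double lineages, the $i$th carrying two copies of $\{i\}$.
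Every pair of lineages merges at rate $1$, and blocks of the same partition unite when their lineages merge.
When there are $\ell$ double lineages, each set of $r \geq 1$ of them splits at rate
\begin{equation}\label{eq:split_rates}
\int_{[0, 1]} x^{r - 1} (1 - x)^{\ell - r} \Lambda(\rmd x),
\end{equation}
whereupon each of its members is replaced by two lineages carrying one block each.
The parametrisation is modelled on that of \cite{Pit99}.
Each partition is a Kingman coalescent, and each double lineage splits at total rate $\Lambda([0, 1])$.
The case $\Lambda = \rho \delta_0$ is the ordinary two-locus ancestral recombination graph \cite{Gri81, Hud83}, with recombination rate $\rho$ per lineage.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:rapid} holds and that $\sup_N \| s \|_\infty < \infty$.
Then the following hold, along the whole sequence or any subsequence of population sizes.
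\begin{enumerate}
\item[(i)] The genealogy is forgotten if and only if $\rho_N \to \infty$.
\item[(ii)] The genealogy is recoverable if and only if $\rho_N \to 0$.
\item[(iii)] If $\Lambda_N$ converges weakly to a finite measure $\Lambda$, then for every $n$ the pair $(\calT^N, \hat\calT^N)$ converges in distribution to the two genealogies of the $\Lambda$-recombination graph.
\end{enumerate}
\end{thm}

\begin{rem}
If $\rho_N$ is bounded then $(\Lambda_N)$ is relatively compact, so the theorem accounts for every subsequential limit of the pair.
It therefore determines limiting mean square errors.
For example, in the neutral system with $\Lambda = \rho \delta_0$, the two-locus covariance formula \cite{Gri81, Hud83} and the geometric tail of $N T_{12}$ give
\begin{equation*}
\Var( \bbE[ T_{12} \mid \bfX ] ) = \Cov( T_{12}, \hat T_{12} ) \to \frac{ \rho + 9 }{ 2 \rho^2 + 13 \rho + 9 }.
\end{equation*}
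This is the proportion of the variance of a coalescence time which the types explain.
We do not know whether any mutation kernel produces a limit with $\Lambda((0, 1]) > 0$.
For Gaussian mutation we show that none does.
\end{rem}

\begin{rem}
Condition (6) of \cite[Theorem 1]{KJJS24} requires that, given $\bfX$, all pairs be asymptotically equally likely to merge at each time of their random clock.
For three lineages, the quenched probability of no merger before time $t$ of that clock is at most $e^{-3(t - 1)}$.
Integrating over $t$, the condition implies that each pair is the first to merge with quenched probability tending to $1/3$.
When $\rho_N \to 0$, one of these probabilities is instead close to $1$.
So the condition fails for some of the neutral, rapidly mixing systems of Section \ref{sec:kernels}, contrary to the expectations in Section 1 and Remark 2 of \cite{KJJS24}.
This concerns only the hypothesis of their theorem: the unconditional limit is always the Kingman coalescent here.
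\end{rem}

\begin{proof}
The proof has five parts.
Part 1 shows that redrawing more parents can only reduce the correlation between two genealogies.
Part 2 obtains the recombination graph when parents are redrawn in separated windows, and Part 3 fills the gaps between the windows to prove (iii).
Part 4 deduces (i) and (ii).
These four parts concern the stationary neutral system, and Part 5 adds selection.

\textbf{Part 1.}
For a sequence $\bfp = (p_k)_{k \geq 1}$ in $[0, 1]$, let $a^{\bfp}$ be obtained from $a$ by replacing each $a_k(i)$ with $\hat a_k(i)$, independently with probability $p_k$.
By \eqref{eq:backward}, $(\bfX, a^{\bfp})$ has the same law as $(\bfX, a)$.
Let $\phi$ be a bounded, possibly vector-valued function of the parent indices.
Its Hoeffding decomposition \cite{ES81} given $\bfX$ yields an identity familiar from the study of noise sensitivity \cite{BKS99}:
\begin{equation}\label{eq:monotone}
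\frac{1}{2} \bbE | \phi(a) - \phi(a^{\bfp}) |^2 = \sum_{I} w_I \Bigg( 1 - \prod_{(k, i) \in I} (1 - p_k) \Bigg).
\end{equation}
Here $I$ ranges over finite sets of indices, and $w_I \geq 0$ is the expected squared norm of the component of $\phi$ indexed by $I$.
Hence the left-hand side is non-decreasing in every $p_k$.
In particular, for real $\phi$,
\begin{equation}\label{eq:variance_bound}
\Var( \bbE[ \phi(a) \mid \bfX ] ) = \Cov( \phi(a), \phi(\hat a) ) \leq \Cov( \phi(a), \phi(a^{\bfp}) ).
\end{equation}

\textbf{Part 2.}
Let $w \geq 1$, $w' \geq m$ and $p \in [0, 1]$ depend on $N$, with $\kappa' := (w + w') / N \to 0$.
Divide the generations $1, 2, \ldots$ into periods of length $w + w'$.
The \emph{$(w, w', p)$-scheme} takes $p_k = p$ in the youngest $w$ generations of each period, and $p_k = 0$ in the others.
A period defines a map $\Theta = (\theta, \theta') : [N] \to [N]^2$, which sends a particle to its ancestors $w + w'$ generations earlier under $a$ and under $a^{\bfp}$.
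Say that $i$ splits if $\theta(i) \neq \theta'(i)$, let $F'$ be the fraction of such $i$, and put $\Lambda_N'(\rmd x) := x \bbP( F' \in \rmd x ) / \kappa'$.
We prove the following.

\emph{Claim. If $\Lambda_N' \to \Lambda$, then the genealogies under $a$ and $a^{\bfp}$ converge jointly to those of the $\Lambda$-recombination graph.}

No parent is redrawn in the oldest $m$ generations of a period.
So $\Theta$ is a function of the indices $a$ in those generations, and of variables generated from the types at their young end.
By Lemma \ref{lem:regeneration} in Appendix \ref{app:lemmas}, the law of $\Theta$ given all older periods is within $\beta_N = o(m / N)$ of its unconditional law in total variation.
Thus
\begin{equation}\label{eq:iid}
\text{the maps of $r$ consecutive periods are within $r \beta_N$ of an i.i.d.\ sequence.}
\end{equation}
A fixed time horizon requires $O(1 / \kappa')$ periods, and $\beta_N / \kappa' \to 0$, so we may take the maps to be i.i.d.
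The sequence $(\Theta(i))_{i \in [N]}$ is exchangeable.
Hence the two ancestral partitions at the ends of periods, together with the information of which blocks occupy the same particle, form a Markov chain on the state space of the recombination graph.

Say that distinct particles $i$ and $j$ \emph{meet} if $\{ \theta(i), \theta'(i) \}$ intersects $\{ \theta(j), \theta'(j) \}$.
Let $Z$ be the sum of the empirical distributions of $\theta$ and $\theta'$.
Each of these two maps is the ancestor map of $\kappa' N$ neutral generations, so
\begin{equation}\label{eq:moments}
\bbE \sum_c Z(c)^2 \leq C \kappa' \qquad \text{and} \qquad \bbE \sum_c Z(c)^3 \leq C \kappa'^2.
\end{equation}
Fix a particle $l$, possibly equal to $i$ or $j$, and condition on $\Theta(l)$ and the empirical distribution of $\Theta$.
By exchangeability, $i$ and $j$ then meet with probability at most $C [ Z(\theta(l)) + Z(\theta'(l)) + \sum_c Z(c)^2 ]$.
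Each of the three terms has second moment at most $2 \bbE \sum_c Z(c)^3$.
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:split_meet}
\bbP( l \text{ splits}, \; i \text{ and } j \text{ meet} ) \leq C \kappa' \, \bbP( l \text{ splits} )^{1/2} = o(\kappa'),
\end{equation}
because $\bbP( l \text{ splits} ) = \kappa' \Lambda_N'([0, 1]) = O(\kappa')$.

Up to probability $o(\kappa')$, a period therefore produces either no split or no meeting among the occupied particles.
If there is no split then $\theta = \theta'$ on these particles.
Each pair then merges with probability $\kappa' + o(\kappa')$, and two or more mergers have probability $O(\kappa'^2)$.
If there is no meeting then only splits of double lineages change the state.
By exchangeability, a given set of $r \geq 1$ out of $\ell$ double lineages splits, while the others do not, with probability
\begin{equation*}
\bbE[ F'^r (1 - F')^{\ell - r} ] + O( \bbE[F'] / N ) = \kappa' \int x^{r - 1} (1 - x)^{\ell - r} \Lambda_N'(\rmd x) + o(\kappa').
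\end{equation*}
The transition matrix is thus $I + \kappa' (G_\Lambda + o(1))$, where $G_\Lambda$ generates the $\Lambda$-recombination graph.
The state space is finite and a period lasts $\kappa' \to 0$ units of time, so the claim follows.

\textbf{Part 3.}
Suppose that $\Lambda_N \to \Lambda$.
For the $(h, m, 1)$-scheme $\bfp$ we have $\Lambda_N' = \Lambda_N$, so the claim applies to $(a, a^{\bfp})$.
To prove (iii) it remains to show that the genealogies under $a^{\bfp}$ and $\hat a$ agree asymptotically.

Let $f$ be the probability that a given particle splits in one period of the $(m, m, 1)$-scheme.
We first show that $f = O(m / N)$.
The first $J$ periods of that scheme fill generations $1, \ldots, b$, and redraw parents only in generations $1, \ldots, h$.
Apply \eqref{eq:monotone} with $\phi$ the standard basis vector of $\bbR^N$ indexed by $A_b(1)$.
It shows that $\kappa \rho_N$ is at least the probability that the two ancestors of particle $1$ differ after these $J$ periods.
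For i.i.d.\ periods, coinciding ancestors separate with probability $f$ per period, and by \eqref{eq:moments} distinct ones reunite with probability at most $C m / N$.
By \eqref{eq:iid},
\begin{equation*}
\kappa \rho_N \geq \big( 1 - (1 - f)^J \big) (1 - C \kappa) - J \beta_N.
\end{equation*}
Since $\rho_N$ is bounded, $\kappa = 2 J m / N \to 0$ and $\beta_N = o(m / N)$, this gives $f = O(m / N)$.

The pair $(a^{\bfp}, \hat a)$ has the same law as $(a, a^{1 - \bfp})$.
Under the latter, no parent is redrawn in the first $h$ generations.
The ancestors of the sample in generation $h$ are distinct with probability tending to one, and are independent of the older system.
From there on, $1 - \bfp$ is the $(m, h, 1)$-scheme.
Its splitting probability is at most $f = o(\kappa)$, because ancestors which coincide stay together while no parent is redrawn.
The claim applies with $\Lambda = 0$, for which the two genealogies are equal.
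This proves (iii).

\textbf{Part 4.}
Suppose that $\rho_N \to \infty$, and fix $\rho < \infty$.
The splitting probability of the $(h, m, p)$-scheme is continuous in $p$, vanishes at $p = 0$, and equals $\kappa \rho_N$ at $p = 1$.
For large $N$ we can choose $p$ so that it equals $\kappa \rho$.
Every subsequence then has a further subsequence along which the claim applies, with some $\Lambda$ of total mass $\rho$.

In the $\Lambda$-recombination graph, the two partitions can be coupled with independent Kingman coalescents until two double lineages merge.
There are $n$ double lineages initially, new ones form at rate at most $n^2$, and each splits at rate $\rho$.
So the expected time in $[0, T]$ during which there is a double lineage is at most $(n + n^2 T) / \rho$.
The coupling fails by time $T$ with probability at most $\binom{n}{2} (n + n^2 T) / \rho$, whatever the shape of $\Lambda$.
Let $\phi$ be a continuous function of the genealogy.
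Letting first $\rho$ and then $T$ tend to infinity, \eqref{eq:variance_bound} gives $\Var( \bbE[ \phi(\calT^N) \mid \bfX ] ) \to 0$.
Since $\calT^N$ converges in distribution to the Kingman coalescent, the genealogy is forgotten.

If $\rho_N \to 0$, then (iii) with $\Lambda = 0$ shows that the genealogy is recoverable.

For the converses, note that in every $\Lambda$-recombination graph the two values of $T_{12}$ are equal with positive probability.
If $\Lambda \neq 0$, they also differ with positive probability.
If $\rho_N \not\to \infty$, then $\Lambda_N$ converges along a subsequence and the limiting trees are dependent, so the genealogy is not forgotten.
If $\rho_N \not\to 0$, then along a subsequence either $\rho_N \to \infty$ or $\Lambda_N \to \Lambda \neq 0$.
In both cases the limiting trees differ with positive probability, so the genealogy is not recoverable.

\textbf{Part 5.}
Now allow selection, and drop stationarity.
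Part 1 is unchanged.
It suffices to consider genealogies up to a fixed horizon.
Take a multiple $K$ of $b$ with $K / N$ converging to a larger horizon, and condition on $X_K$.
Generate the triples $(a_k(i), X_{k-1}(i), \hat a_k(i))$ one at a time, from older generations to younger ones.
Each has conditional density $1 + O(1 / N)$ with respect to its neutral law.
The likelihood ratio $\mathcal{L}$ contributed by any $w \leq K$ generations is thus a product of $w N$ such factors, each of conditional mean one.
It is bounded in $L^4$, and Burkholder's inequality gives
\begin{equation}\label{eq:likelihood}
\| \mathcal{L} - 1 \|_4 \leq C (w / N)^{1/2}.
\end{equation}

We use \eqref{eq:likelihood} three times.
First, events of vanishing neutral probability have vanishing probability under selection.
By Lemma \ref{lem:regeneration}, the neutral system started from $X_K$ is within $\beta_N$ of the stationary one in generations up to $K - m$.
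So the genealogies under $a^{\bfp}$ and $\hat a$ in Part 3 still agree asymptotically.

Second, switching selection off in the oldest $m$ generations of each period of length $b$ changes the law by $O((m / b)^{1/2}) \to 0$ in total variation.
After this change, the proof of \eqref{eq:iid} applies to every $(h, m, p)$-scheme, and $\Theta$ is still exchangeable.

Third, suppose that the measures $\Lambda_N'$ of such a scheme, computed in the neutral system, converge.
A change of state in one period has neutral probability $O(\kappa)$.
By H\"older's inequality and \eqref{eq:likelihood}, selection alters each transition probability by $O(\kappa^{1/2} \kappa^{3/4}) = o(\kappa)$.

Hence the claim holds under selection for $(h, m, p)$-schemes, with the neutral $\Lambda_N'$.
Taking $p = 0$ gives the unconditional Kingman limit.
These are the only facts used to conclude in Parts 3 and 4.
\end{proof}

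\section{Results for particular mutation kernels}\label{sec:kernels}

We now estimate $\rho_N$ in terms of the mutation kernel.
As in Theorem \ref{thm:main}, the conclusions hold for neutral and weakly selected systems alike.
Proofs are in Appendix \ref{app:proofs}.

\subsection{General bounds}

Let $q_j := \sup_{x, y} | M^j(x, y) - 1 |$, which is non-increasing in $j$, and let
\begin{equation*}
\varepsilon_N := \iint \min\Bigg\{ 1, \; N \int \min\Big\{ 1, \frac{ M(z, y) }{ M(x, y) } \Big\} \pi(\rmd z) \Bigg\} M(x, y) \pi(\rmd x) \pi(\rmd y).
\end{equation*}

\begin{prop}\label{prop:general}
Suppose that $t_N = o(N)$ and $q_{t_N} \leq 1/2$, so that \eqref{eq:rapid} holds.
There are universal constants $c, C > 0$ such that, for large $N$,
\begin{equation*}
c \min\Bigg\{ \frac{1}{\kappa}, \frac{ N^2 }{ \sum_{j \geq 1} j q_j } \Bigg\} \leq \rho_N \leq C N \varepsilon_N.
\end{equation*}
In particular, the genealogy is forgotten if $\sum_j j q_j = o(N^2)$, and recoverable if $N \varepsilon_N \to 0$.
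\end{prop}

A sum of the same kind as $\sum_j j q_j$ governs the intersection time of two copies of a transitive chain \cite{PSSS17}.
The quantity $\varepsilon_N$ is a version of the random coding union bound \cite{PPV10}, for a channel $M$ and $N$ codewords.

\subsection{Gaussian mutation}

Let $\mathcal{X} = \bbT^d := \bbR^d / \mathbb{Z}^d$ with $d$ fixed, and let mutation add an independent $\mathcal{N}(0, \sigma_N^2 I_d)$ step, where $\sigma_N \leq 1$.
Mutation is rapid when $N \sigma_N^2 \to \infty$.
For $d \geq 4$, put
\begin{equation*}
\lambda_N := \begin{cases} N^2 \sigma_N^4 / \log N & \text{if } d = 4, \\ N^2 \sigma_N^d & \text{if } d \geq 5. \end{cases}
\end{equation*}

\begin{prop}\label{prop:torus}
Suppose that $N \sigma_N^2 \to \infty$.
If $d \leq 3$, then the genealogy is forgotten.
If $d \geq 4$, then it is forgotten if and only if $\lambda_N \to \infty$, and recoverable if and only if $\lambda_N \to 0$.
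If $d \geq 4$ and $\lambda_N \to \lambda \in (0, \infty)$, then every subsequential limit of $(\calT^N, \hat\calT^N)$ is the pair of trees of an ordinary ancestral recombination graph.
Its rate lies in $[c \lambda, C \lambda]$, where $c, C > 0$ depend only on $d$.
\end{prop}

Thus mixing suffices for forgetting only when $d \leq 3$.
For $d \geq 5$ the genealogy is still recoverable when types mix in $N^{4/d + \epsilon}$ generations, for any $\epsilon \in (0, 1 - 4/d)$.
We have not proved that $\rho_N / \lambda_N$ converges in the critical case.

\subsection{DNA sequences}

Let $\mathcal{X}$ be the set of sequences of length $L = L_N$ over four letters.
In each generation, each site independently changes to a uniformly chosen different letter with a fixed probability $\mu \in (0, 3/4)$.
Writing $\mathrm{KL}(\delta \| \mu)$ for the relative entropy between Bernoulli laws, define
\begin{equation*}
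E(R) := \min_{\delta \in [0, 1]} \Big\{ \mathrm{KL}(\delta \| \mu) + \big( \mathrm{KL}(\delta \| 3/4) - R \big)^+ \Big\}.
\end{equation*}
This is the random coding exponent \cite{Gal65} of the one-site mutation channel.
It is continuous and non-increasing with $E(0) > 0$, so $E(R^*) = R^*$ has a unique solution $R^* > 0$.

\begin{prop}\label{prop:dna}
Suppose that $(\log N) / L_N \to R \in (0, \infty)$.
Then mutation is rapid.
The genealogy is forgotten if $R > R^*$, and recoverable if $R < R^*$.
\end{prop}

Since $E$ vanishes at the Shannon capacity $\mathrm{KL}(\mu \| 3/4)$, the threshold $R^*$ lies strictly below capacity.
Identifying most parents correctly is not enough, because a lineage has to be followed for order $N$ generations.

\appendix
\section{Proofs for particular mutation kernels}\label{app:proofs}

Throughout this appendix the system is neutral and stationary, and $q_{t_N} \leq 1/2$.
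We write $Y_k := X_k(A_k(1))$ for the types along the lineage of particle $1$.
For $1 \leq k \leq h$, particle $j$ of generation $k$ is called an \emph{outsider} if its ancestor in generation $b$ is not $A_b(1)$.
A uniformly chosen particle of generation $k$ is an outsider with probability $1 - O(\kappa)$.

\subsection{General bounds}

The lower bounds come from an antisymmetry under exchanging two candidate parents.

\begin{lem}\label{lem:exchange}
Let $\psi(x, z, y) \geq 0$ be symmetric in $x$ and $z$, and put
\begin{equation*}
U := \sum_{k = 1}^h \; \sum_{j \text{ outsider}} \psi(Y_k, X_k(j), Y_{k-1}) M(X_k(j), Y_{k-1}).
\end{equation*}
If $0 < \bbE[U^2] < \infty$, then $\kappa \rho_N \geq \bbE[U]^2 / (4 \bbE[U^2])$.
\end{lem}

\begin{proof}
Give the particles of generation $b$ independent uniform signs $\pm 1$, inherited by their descendants.
Let $c_k(j)$ be the sign of particle $j$ of generation $k$, and $\xi := c_0(1)$.
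Let $\mathcal{G}$ be generated by $\bfX$, $(a_k)_{k > h}$ and the signs in generation $b$.
Redrawing $a_1, \ldots, a_h$ gives a conditionally independent copy of $\xi$ given $\mathcal{G}$.
This copy differs from $\xi$ with probability $\bbP( 1 \text{ splits} ) / 2$, so $\bbE \Var( \xi \mid \mathcal{G} ) = \kappa \rho_N$.
Define
\begin{equation*}
D := \sum_{k = 1}^h \sum_{j = 1}^N \psi(Y_k, X_k(j), Y_{k-1}) M(X_k(j), Y_{k-1}) (\xi - c_k(j)).
\end{equation*}
Only outsiders contribute, so $|D| \leq 2U$, and averaging over the signs gives $\bbE[ \xi D ] = \bbE[U]$.

Fix $k$, and condition on $\mathcal{G}$ and on all parent indices except $a_k(A_{k-1}(1))$.
This determines $y = Y_{k-1}$, the types $x_j = X_k(j)$ and the signs $c_k(j)$.
By \eqref{eq:backward}, the conditional mean of the $k$th term of $D$ is proportional to
\begin{equation*}
\sum_{j, j'} M(x_{j'}, y) M(x_j, y) \psi(x_{j'}, x_j, y) ( c_k(j') - c_k(j) ) = 0.
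\end{equation*}
So $\bbE[ D \mid \mathcal{G} ] = 0$, and $\bbE[U]^2 = \bbE[ (\xi - \bbE[ \xi \mid \mathcal{G} ]) D ]^2 \leq 4 \kappa \rho_N \bbE[U^2]$.
\end{proof}

For the upper bounds, colour the particles of generation $b$ red or blue by fair coins, and let descendants inherit colours.
Let $\mathcal{B}$ be generated by $X_b$, the colours of all particles in generations $0, \ldots, b$, and the types of the blue ones.
Let $W = (W_h, \ldots, W_0)$ be an independent stationary $M$-chain, and define
\begin{equation*}
\gamma_k(W) := \min\Bigg\{ 1, \sum_{j \text{ blue}} \frac{ M(X_k(j), W_{k-1}) }{ M(W_k, W_{k-1}) } \Bigg\}, \qquad \Gamma := \bbE\Bigg[ \min\Bigg\{ 1, \sum_{k = 1}^h \gamma_k(W) \Bigg\} \Bigg| \mathcal{B} \Bigg].
\end{equation*}

\begin{lem}\label{lem:colours}
We have $\kappa \rho_N \leq 6 \bbE[\Gamma]$.
If $\bbE[\Gamma] = O(\kappa)$ and $\bbE[\Gamma^2] = o(\kappa)$, then $\int x \Lambda_N(\rmd x) \to 0$.
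\end{lem}

\begin{proof}
Given $\bfX$ and all the colours, the indices $a_k(i)$ with $k \leq b$ are independent, with the weights \eqref{eq:backward} restricted to parents of the child's colour.
The indices $\hat a_k(i)$ have the unrestricted weights.
Put $\tilde a_k(i) := \hat a_k(i)$ if that parent has the child's colour.
Otherwise, draw $\tilde a_k(i)$ afresh from the restricted weights and \emph{mark} the step.
Then $\tilde a$ has the same law as $a$, jointly with $\bfX$ and the colours.
Given all three, the marks are independent.
A step of a red lineage is marked with probability equal to the blue share of the weights.
If the lineage has types $\tilde Y$, this is at most $\gamma_k(\tilde Y)$ for step $k$.

Let $\mathcal{E}_i$ be the event that particle $i$ of generation $0$ is red, and that one of the first $h$ steps of its $\tilde a$-lineage is marked.
Given $\mathcal{B}$ and $\tilde a$, the types along a red lineage form an $M$-chain started in generation $b$.
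As $q_m \leq 1/2$, their law in generations $h, \ldots, 0$ is at most $3/2$ times that of $W$.
Hence $\bbP(\mathcal{E}_1) \leq \frac{3}{2} \bbE[\Gamma]$.
If particle $1$ splits, then with probability $1/4$ it is red while its $\hat a$-ancestor in generation $h$ is blue, which implies $\mathcal{E}_1$.
This proves the first assertion.

Two red lineages which have not merged by generation $b$ have conditionally independent types and marks.
By exchangeability, \eqref{eq:moments} and the Cauchy--Schwarz inequality, the probability that $\mathcal{E}_1$ occurs and the $\tilde a$-lineages of $1$ and $2$ merge by generation $b$ is at most $C \kappa \bbP(\mathcal{E}_1)^{1/2}$.
So
\begin{equation*}
\bbP( \mathcal{E}_1 \cap \mathcal{E}_2 ) \leq \tfrac{9}{4} \bbE[\Gamma^2] + C \kappa \bbE[\Gamma]^{1/2} = o(\kappa).
\end{equation*}
If $1$ and $2$ both split and do not meet, their four ancestors in generation $b$ are distinct.
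With probability $1/16$ the colours of these ancestors force $\mathcal{E}_1 \cap \mathcal{E}_2$.
Together with \eqref{eq:split_meet}, this gives $\bbE[F^2] \leq \bbP( 1 \text{ and } 2 \text{ split} ) + \bbE[F] / N = o(\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:general}]
Each $X_k(j)$ has law $\pi$ and is independent of $W$.
Truncating each summand of $\gamma_k$ at $1$, extending the sum to all $j$, and applying Jensen's inequality given $W$, we get $\bbE[ \gamma_k(W) ] \leq \varepsilon_N$.
So $\bbE[\Gamma] \leq h \varepsilon_N$, and the upper bound follows from Lemma \ref{lem:colours}.

For the lower bound, take $\psi = 1$ in Lemma \ref{lem:exchange} and condition on the parent indices.
The ancestral line of an outsider avoids that of particle $1$ for at least $m$ generations.
Integrating out those mutation steps shows that its term in $U$ has conditional mean in $[1/2, 3/2]$.
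Hence $\bbE[U] \geq h N / 4$ for large $N$.

Now take $k \geq k'$, and independent uniformly chosen particles $j$ and $j'$ of generations $k$ and $k'$.
Let $k' + \Delta$ be the generation of their most recent common ancestor, which may be $j$ itself.
Then $\Delta \geq k - k'$, and $\Delta$ takes each value with probability at most $1 / N$.
If both particles are outsiders, the last $\Delta \wedge m$ mutation steps leading to $j'$ lie neither on the line of $j$ nor on that of particle $1$.
Integrating them out bounds the term of $j'$ by $1 + q_{1 + \Delta \wedge m}$.
The term of $j$ then has conditional mean at most $3/2$.
Summing over $k \geq k'$,
\begin{equation*}
\bbE[U^2] \leq 3 N^2 \sum_{k \geq k'} \Bigg( \frac{3}{2} + \frac{1}{N} \sum_{\delta \geq k - k'} q_{\delta + 1} \Bigg) \leq C (h N)^2 + C h N \sum_{j \geq 1} j q_j.
\end{equation*}
The lower bound follows from Lemma \ref{lem:exchange}, since $h \geq \kappa N / 2$.
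\end{proof}

\subsection{Gaussian mutation}

\begin{proof}[Proof of Proposition \ref{prop:torus}]
Write $\sigma = \sigma_N$, and let $p$ be the density of a mutation step.
The Fourier series of the heat kernel gives $q_j \leq C (j \sigma^2)^{-d/2} e^{-j \sigma^2}$.
So we can take $t_N = \lceil C \sigma^{-2} \rceil$, and
\begin{equation*}
\sum_{j \geq 1} j q_j \leq \begin{cases} C \sigma^{-4} & \text{if } d \leq 3, \\ C N^2 / \lambda_N & \text{if } d \geq 4, \end{cases}
\end{equation*}
where for $d = 4$ we used $\sigma \geq N^{-1/2}$.
By Proposition \ref{prop:general}, $\rho_N \to \infty$ if $d \leq 3$, and $\rho_N \geq c \min\{ 1 / \kappa, \lambda_N \}$ if $d \geq 4$.
By Theorem \ref{thm:main} and Lemma \ref{lem:colours}, it remains to prove for $d \geq 4$ that
\begin{equation}\label{eq:capacity}
\bbE[\Gamma^2]^{1/2} \leq C \kappa \lambda_N + o(\kappa).
\end{equation}

Let $d \geq 5$.
For every $z \in \bbT^d$,
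\begin{equation*}
\bbE \min\Big\{ 1, \frac{ M(z, W_{k-1}) }{ M(W_k, W_{k-1}) } \Big\} = \iint \min\{ p(x), p(y) \} \, \rmd x \, \rmd y \leq \Big( \int \sqrt{p(x)} \, \rmd x \Big)^2 \leq C \sigma^d.
\end{equation*}
Thus $\Gamma \leq C h N \sigma^d \leq C \kappa \lambda_N$ almost surely.

Let $d = 4$.
Say that $W$ is \emph{hit} in generation $k \in [h]$ if a blue particle of that generation is within distance $\sigma \log N$ of $W_{k-1}$.
Let $H$ be the conditional probability given $\mathcal{B}$ that $W$ is hit in some generation.
More distant blue particles contribute at most $N \bbP( |G| > \log N )$ to $\bbE[ \gamma_k(W) \mid \mathcal{B} ]$, where $G$ is standard Gaussian in $\bbR^4$.
Hence $\Gamma \leq H + o(\kappa)$, uniformly.

Lemma \ref{lem:hitting} bounds the probability of a hit by $C \kappa \lambda_N$, from any blue configuration in any generation $K \leq h$.
Now $\bbE[H^2]$ is the probability that two independent copies of $W$ are both hit.
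Run the population forwards until a specified copy is first hit.
The other copy is independent of this time and of the configuration reached, so Lemma \ref{lem:hitting} applies again from there.
Either copy may be hit first, so $\bbE[H^2] \leq 2 (C \kappa \lambda_N)^2$.
This proves \eqref{eq:capacity}.
\end{proof}

\subsection{DNA sequences}

\begin{proof}[Proof of Proposition \ref{prop:dna}]
We have $q_j \leq (1 + 3 (1 - 4 \mu / 3)^j)^L - 1$, so we can take $t := t_N = O(\log L)$.
Let $P_r$ and $\pi_r$ be the probabilities of $r$ under the $\mathrm{Bin}(L, \mu)$ and $\mathrm{Bin}(L, 3/4)$ laws.
For sequences at Hamming distance $r$ we have $M(x, y) = P_r / \pi_r$.
Put $\alpha_r := P_r \min\{ 1, N \pi_r \}$ and $\alpha := \max_r \alpha_r$.
Stirling's formula gives
\begin{equation*}
N \alpha = \exp\big( L ( R - E(R) + o(1) ) \big).
\end{equation*}
By Theorem \ref{thm:main}, it suffices to show that
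\begin{equation}\label{eq:dna}
c \min\{ 1 / \kappa, N \alpha / t^2 \} \leq \rho_N \leq C (L + 1)^2 N \alpha.
\end{equation}

For the upper bound, the definition of $\varepsilon_N$ gives
\begin{equation*}
\varepsilon_N \leq \sum_{r, r' = 0}^L \min\{ P_r, N P_r \pi_{r'}, N P_{r'} \pi_r \}.
\end{equation*}
A summand is at most $\alpha_r$ if $\pi_{r'} \leq \pi_r$ or $N \pi_r \geq 1$, and at most $\alpha_{r'}$ otherwise.
Now apply Proposition \ref{prop:general}.

For the lower bound, fix $r$ with $\alpha_r = \alpha$.
In Lemma \ref{lem:exchange}, let $\psi(x, z, y) = \pi_r / P_r$ if $x$ and $z$ are both at distance $r$ from $y$, and $\psi = 0$ otherwise.
Then $U$ counts the outsiders $j$, over all generations $k \leq h$, for which $X_k(j)$ and $Y_k$ are both at distance $r$ from $Y_{k-1}$.
Given the parent indices, an outsider is counted with probability between $\frac{1}{2} P_r \pi_r$ and $\frac{3}{2} P_r \pi_r$.
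So $\bbE[U] \geq u / 4$, where $u := h N P_r \pi_r$.

For the second moment take $k \geq k'$, $j$, $j'$ and $\Delta$ as in the proof of Proposition \ref{prop:general}, and integrate out the last steps leading to $j'$ first.
Two outsiders are both counted with conditional probability at most
\begin{itemize}
\item $\frac{9}{4} (P_r \pi_r)^2$ if $k - k' \geq t$, since then $\Delta \geq t$ and the step from $Y_{k'}$ to $Y_{k'-1}$ changes $r$ sites with probability $P_r$, independently of older types;
\item $\frac{9}{4} P_r \pi_r^2$ if $k - k' < t \leq \Delta$;
\item $\frac{3}{2} P_r \pi_r$ if $\Delta < t$, which requires $k - k' < t$ and has probability at most $t / N$.
\end{itemize}
Hence $\bbE[U^2] \leq C u ( u + t N \pi_r + t^2 )$.
Lemma \ref{lem:exchange} gives $\kappa \rho_N \geq c \min\{ 1, h \alpha / t^2 \}$, which completes \eqref{eq:dna}.
\end{proof}

\section{Technical lemmas}\label{app:lemmas}

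\begin{lem}\label{lem:regeneration}
Assume \eqref{eq:rapid}.
In the neutral system, for large $N$ and every $x \in \mathcal{X}^N$, the law of $(X_0, a_1, \ldots, a_m)$ given $X_m = x$ is within $\beta_N := C \tau^{1/2} \log(1 / \tau) = o(m / N)$ of its stationary law in total variation.
\end{lem}

\begin{proof}
Let $n_k$ be the number of distinct ancestors in generation $k$ of the whole of generation $0$.
Then
\begin{equation*}
\bbE[ n_{k+1} \mid n_k ] = N \big( 1 - (1 - 1/N)^{n_k} \big) \leq n_k - \frac{ n_k (n_k - 1) }{ 3N }.
\end{equation*}
By Jensen's inequality, $u_k := \bbE[n_k] - 1$ satisfies $u_{k+1} \leq u_k - u_k^2 / (3N)$, so $\bbE[n_k] \leq 1 + 3N / k$.

Put $w := t_N \lceil \log_2(1 / \tau) \rceil = o(m)$, so that $\sup_x \| M^w(x, \cdot) - \pi \|_{\mathrm{TV}} \leq \tau$.
The interval $[m/2, m]$ contains at least $m / (4w)$ consecutive integer intervals of length $w$.
One of them, say $[k, k + w]$, therefore satisfies
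\begin{equation*}
\bbP( n_k \neq n_{k+w} ) \leq \bbE[ n_k - n_{k+w} ] \leq C N w / m^2 \leq C \tau^{1/2} \log(1 / \tau).
\end{equation*}
The parent indices are independent of $X_m$.
Given them and $X_{k+w}$, on the event $n_k = n_{k+w}$, the types of the $n_k$ ancestors in generation $k$ are independent, and each has a law within $\tau$ of $\pi$.
The law of $X_0$ is determined by these types and $a_1, \ldots, a_k$.
Replacing them with i.i.d.\ samples from $\pi$ gives a law which does not depend on $x$, at a cost of at most $\bbP( n_k \neq n_{k+w} ) + \tau \bbE[n_k]$.
The stationary law is a mixture over $x$, so the triangle inequality completes the proof.
\end{proof}

The last lemma adapts to discrete time the test function method of Baras and Pierre \cite{BP84}, which underlies the theory of polar sets for superdiffusions \cite{Dyn92}.

\begin{lem}\label{lem:hitting}
Consider the neutral system on $\bbT^4$ with Gaussian steps of size $\sigma \leq 1$, and an independent stationary chain $W$.
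Fix $K \leq h$, any configuration $X_K$, and any set of blue particles in generation $K$.
For large $N$, the probability that in some generation $k \in [K]$ a blue particle is within $\sigma \log N$ of $W_{k-1}$ is at most $C h N \sigma^4 / \log N$.
\end{lem}

\begin{proof}
Condition on $W$, and let $S_k$ be the closed ball of radius $\sigma \log N$ around $W_{k-1}$.
Consider a branching random walk with Poisson$(1)$ offspring and steps $M$.
Let $v_k(x)$ be the probability that a particle at $x$ in generation $k$, or one of its descendants, lies in the ball of its generation.
Then $v_0 = 0$, $v_k = 1$ on $S_k$, and
\begin{equation}\label{eq:recursion}
M v_{k-1} = - \log(1 - v_k) \geq v_k + v_k^2 / 2 \qquad \text{outside } S_k.
\end{equation}

We first compare this walk with the Wright--Fisher system.
Put $V_k := 1 - \prod_{i \text{ blue}} (1 - v_k(X_k(i)))$, which equals $1$ if there is a hit in generation $k$.
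If there is none, then $V_k = 1 - e^{-y}$ with $y := \sum_{i \text{ blue}} M v_{k-1}(X_k(i)) \leq N$.
The conditional mean of $V_{k-1}$ is then
\begin{equation*}
1 - (1 - y / N)^N \leq 1 - e^{-y} + y^2 e^{-y} / N \leq (1 + 1/N) V_k,
\end{equation*}
since $y^2 \leq e^y - 1$.
By optional stopping and $K \leq N$, the probability of a hit given $W$ is at most $e V_K \leq e \sum_i v_K(X_K(i))$.
The law of $W$ is translation invariant, so the unconditional probability is at most $e N \, \bbE \int_{\bbT^4} v_K$.

Now lift to $\bbR^4$, using a union bound over translates, and rescale space by $1 / \sigma$.
From here on the steps are standard Gaussian, the balls have radius $\log N$, and $W$ is interpolated to a Brownian path.
It suffices to prove that $\bbE \int_{\bbR^4} v_K \leq C h / \log N$.
Each $v_k$ is integrable, by a first moment bound.

Let $\chi : \bbR \times \bbR^4 \to [0, 1]$ be smooth, with $1 - \chi$ compactly supported and $\chi_k := \chi(k, \cdot)$ vanishing on $S_k$.
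Multiply \eqref{eq:recursion} by $\chi_k^4$, integrate, use the symmetry of $M$, and sum over $k$:
\begin{equation}\label{eq:test}
\int v_K \chi_K^4 + \frac{1}{2} \sum_{k = 1}^K \int v_k^2 \chi_k^4 \leq \sum_{k = 1}^{K - 1} \int v_k \big( M \chi_{k+1}^4 - \chi_k^4 \big).
\end{equation}
Let $\zeta := \chi(k + 1, x + G) - \chi(k, x)$ with $G$ standard Gaussian, and write $\bbE_G$ for the average over $G$.
We have $(\chi + \zeta)^4 - \chi^4 \leq 4 \chi^3 \zeta + 8 \chi^2 \zeta^2 + 3 \zeta^4$.
Since $0 \leq v_k, \chi_k \leq 1$, Young's inequality gives
\begin{equation*}
v_k \big( M \chi_{k+1}^4 - \chi_k^4 \big) \leq \tfrac{1}{2} v_k^2 \chi_k^4 + 16 \, \bbE_G[\zeta]^2 + 67 \, \bbE_G[\zeta^4].
\end{equation*}
By It\^o's formula, $\bbE_G[\zeta]$ is an average of translates of $(\partial_t + \frac{1}{2} \nabla^2) \chi$ over one unit of time.
Also $\zeta = \int_0^1 (\partial_t + G \cdot \nabla) \chi(k + u, x + u G) \, \rmd u$.
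Jensen's inequality and \eqref{eq:test} therefore yield
\begin{equation}\label{eq:energy}
\int v_K \leq 4 \int (1 - \chi_K) + C \mathcal{I}(\chi), \qquad \mathcal{I}(\chi) := \iint \big( |\partial_t \chi|^2 + |\nabla^2 \chi|^2 + |\partial_t \chi|^4 + |\nabla \chi|^4 \big) \rmd x \, \rmd t,
\end{equation}
where $\nabla^2$ is the Laplacian.

It remains to choose $\chi$.
Give space-time the metric $\max\{ |t - t'|^{1/2}, |x - x'| \}$, and let $\mathcal{K} := \{ (t, W_{t-1}) : 1 \leq t \leq K \}$.
Fix a smooth partition of unity by the $\mathbb{Z}^5$-translates of a non-negative function supported in $[-1, 1]^5$.
For $1 \leq r \leq h^{1/5}$, dilate it by $r^2$ in time and $r$ in space, and let $\eta_r$ be the sum of the pieces whose supports come within distance $r$ of $\mathcal{K}$.
Then $\eta_r = 1$ within distance $r$ of $\mathcal{K}$, and $\eta_r = 0$ beyond distance $5r$.
The integrand of $\mathcal{I}(\eta_r)$ is at most $C r^{-4}$.

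Each time section of the $5r$-neighbourhood of $\mathcal{K}$ lies in a ball whose radius is $5r$ plus the oscillation of $W$ over time $50 r^2$.
Its expected volume is thus at most $C r^4$.
Hence $\bbE[ \mathcal{I}(\eta_r) ] \leq C h$ and $\bbE \int \eta_r(K, x) \, \rmd x \leq C h^{4/5}$.

Let $r_j := 6^{j - 1} \log N$, and let $\ell$ be the largest index with $r_\ell \leq h^{1/5}$.
As $h \geq m \geq N^{3/4}$, we have $\ell \geq c \log N$.
Take $\chi := 1 - \ell^{-1} \sum_{j \leq \ell} \eta_{r_j}$, which vanishes on every $\{k\} \times S_k$.
The derivatives of the different $\eta_{r_j}$ have disjoint supports, so
\begin{equation*}
\bbE[ \mathcal{I}(\chi) ] \leq \ell^{-2} \sum_{j \leq \ell} \bbE[ \mathcal{I}(\eta_{r_j}) ] \leq C h / \log N.
\end{equation*}
Substituting into \eqref{eq:energy} gives $\bbE \int v_K \leq C h^{4/5} + C h / \log N$, as required.
\end{proof}

\end{document}
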